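\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\Var}{\operatorname{Var}}

\title{A short proof of the power bounds for overdamped engines\\
under a periodic temperature profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fu, Movilla Miangolarra, Taghvaei, Chen and Georgiou bounded the power of an
overdamped Langevin engine whose heat bath has a positive, bounded, periodic
temperature, given a bound on either the Fisher information of the state or
the mean-square control force. They also showed that the first bound is
approached under fast driving. Under the same regularity assumptions, we derive
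all three results from one identity and the inequality
$4\,a\cdot b\le|a+b|^2$. For nonconstant temperature the argument gives two
improvements. Its equality case is a cycle whose efficiency, relative to the
quasi-static work, is exactly $\frac12$ at every period. Its bound under the
force constraint is strictly smaller than the original one, which is therefore
not tight.
\end{abstract}

\section{Introduction}

Carnot's theory limits the efficiency of a heat engine but not its power, which
depends on how fast the working medium responds. Finite-time thermodynamics
supplied this information through a law of heat conduction, for two reservoirs
\cite{CA} and later for a periodically varying one \cite{SBK}. Stochastic
thermodynamics \cite{Sekimoto} supplies it through a Langevin equation. In that
setting, power has been optimized for overdamped Carnot-like cycles
\cite{SS,Fu21}, and for general periodic temperatures in linear response
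\cite{BSS} and at low friction \cite{Mov}.

Fu et al.\ \cite{Fu22} treated overdamped engines with a general periodic
temperature $T(t)$. Their main result is that the power is at most
$k_B^2I_{\max}\Var(T)/4\gamma$ when the Fisher information stays below
$I_{\max}$, and that this value is approached as the period tends to zero. They
differentiate the free energy at the bath temperature, split the work into a
quasi-static part and a Wasserstein action, integrate by parts in time to remove
$\dot T$, add a multiple of the entropy balance, and complete a square.
Sharpness and efficiency are then computed for a trial protocol. A second bound,
for limited control force, has its own proof, which estimates the entropy rate
by Cauchy--Schwarz, minimizes over the Fisher information, and discards the
dissipation. Its tightness is left open.

The purpose of this note is to replace these arguments by a single one. We
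differentiate the free energy at a \emph{constant} reference temperature and
leave the result in factored form, as an inner product of two vector fields.
One linear combination of these fields does not contain the force, and another
does not contain the density. The inequality $4\,a\cdot b\le|a+b|^2$ turns the
two combinations into the two bounds, and its equality case dictates a cycle
that proves sharpness.

Several ingredients are borrowed. Free energy at a fixed reference temperature
is the classical availability, used here as a storage function in the sense of
Willems \cite{Willems}. The reference temperature plays the role of the constant
multiplier in \cite{Mov,Fu22}, and for the Fisher bound the square we discard is
the one completed in \cite{Fu22}. The Gaussian family and the normalization of
its smallest variance also come from \cite{Fu22}. Our force bound is close to an
inequality of Dechant and Sasa \cite[Eq.~(14)]{DS}, which controls the heat
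current by the mean-square force and the entropy production. What we add is the
factorization, which removes the intermediate steps and serves both constraints.
No result of these papers is used in the proofs.

Section~\ref{sec:model} fixes the model and Section~\ref{sec:cycle} proves the
identity. Section~\ref{sec:main} deduces Propositions
\ref{p:fisher}--\ref{p:force}, which contain the propositions with the same
numbers in \cite{Fu22}.

\section{Background on the overdamped model}\label{sec:model}

A particle in $\mathbb R^n$, with friction coefficient $\gamma>0$ and controlling
potential $U(t,x)$, obeys
\[
\gamma\,dX_t=-\nabla U(t,X_t)\,dt+\sqrt{2\gamma k_BT(t)}\,dB_t ,
\]
where $B_t$ is a standard Brownian motion and $k_B$ is Boltzmann's constant. The
temperature is piecewise differentiable with period $t_f$, and
$0<T_c:=\inf T\le\sup T=:T_h<\infty$. Let $\rho(t,x)$ be the density of $X_t$
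and put
\[
f:=\nabla U,\qquad s:=-k_B\nabla\log\rho .
\]
The Fokker--Planck equation then reads
\begin{equation}\label{eq:FP}
\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad \gamma v=Ts-f .
\end{equation}
We write $\langle a,b\rangle_\rho=\int a\cdot b\,\rho\,dx$ and
$\|a\|_\rho^2=\langle a,a\rangle_\rho$. A bar denotes the average over one
period, and $\Var(T)=\overline{(T-\bar T)^2}$. The energy, entropy and Fisher
information are
\[
\cE=\int U\rho\,dx,\qquad \cS=-k_B\int\rho\log\rho\,dx,\qquad
I(\rho)=\|\nabla\log\rho\|_\rho^2=k_B^{-2}\|s\|_\rho^2 .
\]

A \emph{cycle} is a $t_f$-periodic pair $(U,\rho)$ that solves \eqref{eq:FP}.
Its power output is
\begin{equation}\label{eq:P}
\cP:=-\frac1{t_f}\int_0^{t_f}\!\!\int\partial_tU\,\rho\,dx\,dt .
\end{equation}
The potential may jump finitely many times per period. At a jump, $\rho$ and
$\cS$ are unchanged, and the double integral in \eqref{eq:P} includes the energy
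increment $\int(U^+-U^-)\rho\,dx$. As in \cite{Fu22}, cycles are assumed to have
enough smoothness and decay that, between jumps, $\cE$ and $\cS$ can be
differentiated under the integral sign and integration by parts in $x$ gives
integrable terms and no boundary contribution.

\section{Cyclic operation: power as an inner product}\label{sec:cycle}

\begin{proposition}\label{p:id}
Given a cycle and a constant $C$, let
\[
a:=f-Cs,\qquad b:=Ts-f=\gamma v .
\]
Then
\begin{equation}\label{eq:id}
\gamma\cP=\overline{\langle a,b\rangle_\rho}\, .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:FP} and an integration by parts in $x$,
\begin{equation}\label{eq:rate}
\frac{d}{dt}(\cE-C\cS)-\int\partial_tU\,\rho\,dx
=\int\bigl(U+k_BC(1+\log\rho)\bigr)\,\partial_t\rho\,dx
=\langle f-Cs,v\rangle_\rho .
\end{equation}
Jumps of $U$ contribute equally to the two terms on the left and cancel. Since
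$\cE-C\cS$ is periodic, the left side has average $\cP$.
\end{proof}

The mean dissipation rate and the efficiency of a cycle are
\begin{equation}\label{eq:eta}
\cD:=\gamma\overline{\|v\|_\rho^2}=\frac1\gamma\,\overline{\|b\|_\rho^2},
\qquad \eta:=\frac{\cP}{\cP+\cD}\, .
\end{equation}

\begin{remark}
These definitions agree with those of \cite{Fu22}. There the objective is
$(\cW_{\rm qs}-\cW_{\rm diss})/t_f$ and the efficiency is
$1-\cW_{\rm diss}/\cW_{\rm qs}$, with
$\cW_{\rm qs}=\int_0^{t_f}T\dot\cS\,dt$ and $\cW_{\rm diss}=t_f\cD$. The
coefficient of $C$ in \eqref{eq:rate} gives $\dot\cS=\langle s,v\rangle_\rho$.
As $Ts=f+\gamma v$, identity \eqref{eq:id} with $C=0$ gives
$\cW_{\rm qs}=t_f(\cP+\cD)$. Optimizing over closed curves of densities, as is
done there, is also the same problem: a curve with velocity $v=\nabla\phi$ is
driven by $U=-\gamma\phi-k_BT\log\rho$.\hfill$\Box$
\end{remark}

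\section{Bounds on power under constraints}\label{sec:main}

Either $f$ or $s$ can be eliminated between the two factors in \eqref{eq:id}:
\begin{equation}\label{eq:sums}
a+b=(T-C)\,s,\qquad Ta+Cb=(T-C)\,f .
\end{equation}
We combine this with the fact that, for $y,z\in\mathbb R^n$,
\begin{equation}\label{eq:amgm}
4\,y\cdot z\le|y+z|^2,\quad\text{with equality exactly when }y=z .
\end{equation}

\subsection{Power with bounded Fisher information}

\begin{proposition}\label{p:fisher}
Every cycle with $I(\rho)\le I_{\max}$ at all times satisfies
\[
\cP\le\cP_F:=\frac{k_B^2I_{\max}}{4\gamma}\Var(T).
\]
\end{proposition}

\begin{proof}
Take $C=\bar T$ and apply \eqref{eq:amgm} to $a$ and $b$. By \eqref{eq:id} and
\eqref{eq:sums},
\begin{equation}\label{eq:fisher}
4\gamma\cP\le\overline{(T-\bar T)^2\,\|s\|_\rho^2}\, ,
\end{equation}
and $\|s\|_\rho^2\le k_B^2I_{\max}$.
\end{proof}

Equality holds in \eqref{eq:fisher} when $a=b$, that is, when
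$b=\frac12(T-\bar T)s$. This is easy to arrange with Gaussian states
$\rho=N(0,\Sigma(t)\,\mathrm{Id})$, where $\Sigma$ is a positive periodic scalar.
Such a state is the law of $\sqrt{\Sigma(t)}\,Z$ for a fixed standard normal
vector $Z$, so it moves with velocity $v=\dot\Sigma x/(2\Sigma)$. Hence
\begin{equation}\label{eq:gauss}
s=\frac{k_Bx}{\Sigma},\qquad I(\rho)=\frac n\Sigma,\qquad
b=\frac{\gamma\dot\Sigma}{2k_B}\,s,
\end{equation}
and \eqref{eq:FP} holds with
$U=(k_BT-\frac\gamma2\dot\Sigma)\,|x|^2/(2\Sigma)$. The condition $a=b$ becomes
$\gamma\dot\Sigma=k_B(T-\bar T)$, whose solutions are periodic because the right
side has mean zero. Accordingly, set
\[
\Sigma_0:=\frac n{I_{\max}},\qquad
u(t):=\frac{k_B}{\gamma\Sigma_0}\int_{t_0}^t(T(\tau)-\bar T)\,d\tau,\qquad
\varepsilon:=\frac{k_B(T_h-T_c)\,t_f}{\gamma\Sigma_0},
\]
where $t_0$ minimizes $t\mapsto\int_0^t(T-\bar T)\,d\tau$. Then $u$ is periodic
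and $0\le u\le\varepsilon$.

Part (i) below is the equality case, and it suffices for sharpness. Part (ii) is
included because, for $n=1$, it is the particular protocol of
\cite[Proposition~3]{Fu22}. If $\Var(T)=0$, both cycles are stationary and
$\cP=\cP_F=0$.

\begin{proposition}\label{p:sharp}
Let $\Var(T)>0$. The following Gaussian cycles satisfy $I(\rho)\le I_{\max}$.
\begin{enumerate}
\item[(i)] For $\Sigma=\Sigma_0(1+u)$, we have $\cP\ge\cP_F/(1+\varepsilon)$ and
$\eta=\frac12$.
\item[(ii)] For $\Sigma=\Sigma_0e^u$, we have $\cP\ge(2-e^\varepsilon)\cP_F$ and
$\eta=\cP/(2\cP_F)$.
\end{enumerate}
In both cases $\cP/\cP_F\to1$ and $\eta\to\frac12$ as $t_f\to0$ with $T_h-T_c$
bounded.
\end{proposition}

\begin{proof}
The constraint holds because $\Sigma\ge\Sigma_0$. Keep $C=\bar T$.

(i) Here $a=b$. Thus $\cP=\cD$, and \eqref{eq:fisher} is an equality in which
$\|s\|_\rho^2\ge k_B^2I_{\max}/(1+\varepsilon)$.

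(ii) By \eqref{eq:gauss} and \eqref{eq:sums}, $b=\frac12e^u(T-\bar T)s$,
$a=\frac12(2-e^u)(T-\bar T)s$ and $\|s\|_\rho^2=k_B^2I_{\max}e^{-u}$. So
\eqref{eq:id} and \eqref{eq:eta} give
\[
\cP=\frac{k_B^2I_{\max}}{4\gamma}\,\overline{(2-e^u)(T-\bar T)^2}
\ge(2-e^\varepsilon)\cP_F,\qquad \cP+\cD=2\cP_F .
\]
The limits follow from $\varepsilon\to0$ and $\cP\le\cP_F$.
\end{proof}

\subsection{Power with bounded mean-square force}

\begin{proposition}\label{p:force}
Every cycle with $\frac1\gamma\|\nabla U\|_\rho^2\le M$ at all times satisfies
\begin{equation}\label{eq:force}
\cP\le\frac M2\Bigl(\sqrt{\bar T\cdot\overline{T^{-1}}}-1\Bigr)
\le\frac M{4t_f}\int_0^{t_f}\frac{T_h-T(t)}{T(t)}\,dt .
\end{equation}
The second inequality is strict if $M>0$ and $\Var(T)>0$.
\end{proposition}

\begin{proof}
Take $C>0$ and apply \eqref{eq:amgm} to $Ta$ and $Cb$. By \eqref{eq:sums},
$4TC\,a\cdot b\le(T-C)^2|f|^2$, so \eqref{eq:id} gives
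\begin{equation}\label{eq:C}
\cP\le\frac M4\,\overline{\Bigl(\frac{(T-C)^2}{TC}\Bigr)}
=\frac M4\Bigl(\frac{\bar T}C+C\,\overline{T^{-1}}-2\Bigr).
\end{equation}
The minimum over $C$ is the middle term of \eqref{eq:force}. At $C=T_h$, the
averaged quantity is $(T_h-T)/T$ multiplied by $1-T/T_h<1$. This gives the second
inequality, strictly so if $M>0$ and $T<T_h$ on a set of positive measure.
\end{proof}

\begin{remark}
The last term of \eqref{eq:force} is the bound of \cite[Proposition~4]{Fu22},
which is therefore not tight for any profile with $\Var(T)>0$. We do not claim
that the middle term is tight.\hfill$\Box$
\end{remark}

\begin{remark}
Suppose $T=T_h$ for a fraction $p$ of the period and $T=T_c$ otherwise, and let
$r=T_h/T_c$. Then $\bar T\cdot\overline{T^{-1}}=1+p(1-p)(r-1)^2/r$ is largest at
$p=\frac12$, so
\[
\cP\le\frac M4\,\frac{(\sqrt r-1)^2}{\sqrt r}\, .
\]
This improves the upper bound $\frac M8(r-1)$ of \cite{Fu21}. It also shows that
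the lower bound $\frac M8(r-1)^2/(r+1)$, stated in the introduction of the
January 2020 preprint of \cite{Fu21}, cannot hold when the force constraint is
imposed throughout the cycle: at $r=4$ it equals $9M/40$, whereas $\cP\le M/8$.
There is no conflict if the constraint is imposed on the cold phase alone. In
that case \eqref{eq:C} is available only for $C=T_h$, and at $p=\frac12$ it
gives $\frac M8(r-1)^2/r$.\hfill$\Box$
\end{remark}

\section{Conclusions}

For any constant $C$, the power of an overdamped cycle is the mean of
$\gamma^{-1}\langle f-Cs,\,Ts-f\rangle_\rho$. Eliminating $f$ between the two
factors gives the Fisher-information bound, and eliminating $s$ gives the force
bound. Making the factors equal gives a cycle that attains the Fisher bound in
the fast-driving limit and, for nonconstant temperature, has efficiency
$\frac12$. The exact maximal power at a prescribed period, under either
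constraint, is not determined here.

\end{document}
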